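# Biconvex Losses for Invertible Transfers: A Logarithmic Distortion Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted training replaces the equation $\phi=f(z)$ of a network layer by a nonnegative loss that vanishes exactly on the graph of $f$. Ganapathiraman et al. (2018) showed that such a loss can be jointly convex only if $f$ is affine, and turned to a biconvex matching loss. We determine how far biconvexity reaches for bijections of $\mathbb R^h$, $h\ge2$, that change distances by a factor of at most $e^{\varepsilon}$. If $\varepsilon\le c/\log h$, there is always a biconvex loss within a factor $1+O(\varepsilon^2)$ of the squared residual, and the order $\varepsilon^2$ is optimal. In contrast, for all large $h$ we construct a transfer with $\varepsilon\le C/\log h$ for which every finite, nonnegative, biconvex function vanishing on the graph is *identically zero*. The transfer can be made infinitely differentiable if the loss obeys an arbitrary growth bound fixed in advance.

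## 1. Introduction

Multi-layer models are hard to train in large part because nonlinear equations tie their layers together. A popular remedy treats the hidden outputs as free variables and penalizes violations of these equations (Carreira-Perpiñán & Wang, 2014). Penalties that are *biconvex*, i.e. convex in the input and in the output of a layer separately, are particularly useful, since they make block updates convex (Askari et al., 2018; Gu et al., 2020).

Ganapathiraman et al. (2018) identified a basic limit of this approach: a jointly convex loss that recovers the transfer uniquely and has minimum value zero for every input exists only for affine transfers. They therefore used the biconvex matching loss (Auer et al., 1996), which requires the transfer to be the gradient of a convex function. The function of Fitzpatrick (1988), brought to machine learning by Rakotomandimby et al. (2024), gives biconvex losses for all maximal monotone maps. Both constructions subtract a bilinear term from a convex function.

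However, monotonicity is not preserved by composition. Invertible architectures are instead controlled through bi-Lipschitz constants (Behrmann et al., 2019; Wang et al., 2024), and much less is known about losses for these maps. If the value $+\infty$ is allowed, the indicator of the graph is always biconvex (Buliga et al., 2008), but it merely restates the constraint. For finite losses, the classical obstruction is a four-point configuration (Aumann & Hart, 1986; Tartar, 1993). It reorders points on a line, so it needs distortion bounded away from zero. We know of no earlier result that decides whether all transfers close enough to being distance preserving have a finite biconvex loss.

We show that the answer depends on the width $h$ of the layer, and that the critical distortion has order $1/\log h$ (§2). Below this order, the squared residual can be made strongly biconvex by a relative change of $O(\varepsilon^2)$, even for transfers that have no convex-minus-bilinear loss (§3). At a constant multiple of it, there is a transfer for which every finite, nonnegative, biconvex function vanishing on the graph vanishes everywhere (§4). Thus the impossibility found by Ganapathiraman et al. persists under biconvexity, for certain transfers whose distortion tends to zero as the width grows.

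## 2. Biconvex Losses for Transfer Functions

Norms are Euclidean, $B(x,r)$ is a closed ball, and $c,C$ denote positive absolute constants that may change between occurrences. A transfer $f:\mathbb R^h\to\mathbb R^h$ has **distortion at most $\varepsilon$** if it is a bijection and

$$e^{-\varepsilon}\|z-y\|\le\|f(z)-f(y)\|\le e^{\varepsilon}\|z-y\|\qquad\text{for all }z,y.$$

Its graph is $\{(f(z),z):z\in\mathbb R^h\}$. A **biconvex loss** for $f$ is a function $L:\mathbb R^h\times\mathbb R^h\to\mathbb R$ with three properties:

- *Unique recovery*: $f(z)$ is the only minimizer of $L(\cdot,z)$.
- *Grounding*: the minimum value is $0$ for every $z$.
- *Biconvexity*: $L(\cdot,z)$ and $L(\phi,\cdot)$ are convex for all $z$ and $\phi$.

The first two are taken from Ganapathiraman et al. (2018). When $f$ is a bijection and the gradient of a convex function, their matching loss is finite and has all three.

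**Theorem 1.** *Let $h\ge2$ and $0<\varepsilon\le c/\log h$. Every transfer $f$ with distortion at most $\varepsilon$ has a biconvex loss $L$ that is $1$-strongly convex in each argument and satisfies*

$$\|\phi-f(z)\|^2\le L(\phi,z)\le(1+C\varepsilon^2)\,\|\phi-f(z)\|^2 .\tag{1}$$

*For some such $f$, no biconvex loss satisfies (1) with a factor smaller than $1+\varepsilon^2/8$.*

Our main result shows that the dependence on $h$ cannot be improved, even if all quantitative requirements on the loss are dropped.

**Theorem 2.** *There are absolute constants $h_0$ and $C$ such that the following hold for all $h\ge h_0$.*

*(a) There is a transfer with distortion at most $C/\log h$ such that every biconvex $L:\mathbb R^h\times\mathbb R^h\to[0,\infty)$ vanishing on its graph is identically zero. The same holds if $L$ is only continuous and quasiconvex in each argument.*

*(b) For every nondecreasing $\Gamma:[0,\infty)\to[1,\infty)$, there is a $C^\infty$ diffeomorphism with distortion at most $C/\log h$ such that every biconvex $L\ge0$ that vanishes on its graph and satisfies $\sup_x L(x)/\Gamma(\|x\|)<\infty$ is identically zero.*

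**Corollary 1.** *Let $\varepsilon^*(h)$ be the supremum of those $\varepsilon$ for which every transfer on $\mathbb R^h$ with distortion at most $\varepsilon$ has a biconvex loss. Then $c/\log h\le\varepsilon^*(h)\le C/\log h$ for all $h\ge2$.*

The losses in Theorem 1 cannot in general be of matching or Fitzpatrick type, whichever bilinear pairing is used.

**Proposition 1.** *For $\varepsilon>0$, the spiral $f(z)=z\,e^{i\varepsilon\log|z|}$ on $\mathbb C=\mathbb R^2$, with $f(0)=0$, has distortion at most $\varepsilon$. It has no biconvex loss that is a jointly convex function minus a bilinear form.*

Appendix A contains the short proofs of Corollary 1, Proposition 1 and the last sentence of Theorem 1.

## 3. Constructing Losses Below the Threshold

We first approximate the squared residual locally by strongly biconvex quadratics, and then glue them together. The dimension enters only through the following result.

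**Fact 1** (Kalton, 2003). *Suppose $f$ maps the unit ball of $\mathbb R^h$ into $\mathbb R^h$ and $\big|\|f(z)-f(y)\|-\|z-y\|\big|\le\delta\|z-y\|$ for all $z,y$, where $\delta<1$. Then $f$ is uniformly within $C\delta(1+\log h)$ of an affine isometry.*

For $x=(\phi,z)$ write

$$\rho(x)=\|\phi-f(z)\|,\qquad r(x)=K\varepsilon\rho(x),\qquad K=10^4.$$

Choose $c$ so small that $\varepsilon\le1/(3K)$. Then $\rho$ is $3$-Lipschitz and $r$ is $1$-Lipschitz.

### 3.1. Local quadratic models

**Lemma 1.** *If $c$ is small enough, then for every $x_0$ off the graph there is a quadratic $H_{x_0}$, $2$-strongly convex in each argument, such that $H_{x_0}(x_0)=\rho(x_0)^2$ and*

$$|H_{x_0}-\rho^2|\le r(x_0)^2/100\quad\text{on }B(x_0,r(x_0)).$$

*Proof.* Let $x_0=(\phi_0,z_0)$, $D=\phi_0-f(z_0)$ and $r_0=r(x_0)=K\varepsilon\|D\|$. Apply Fact 1 after rescaling. For small $c$ it gives an orthogonal matrix $Q$ with

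$$\|f(z)-f(z_0)-Q(z-z_0)\|\le r_0/1000\quad\text{on }B(z_0,r_0).\tag{2}$$

We need a sharper estimate in the direction $D$. By surjectivity there is a $y$ with $f(y)=f(z_0)+r_0D/\|D\|$, and $\|y-z_0\|\le2r_0$. The map $f$ changes squared distances by a relative amount of at most $3\varepsilon$. For $z\in B(z_0,r_0)$, polarization therefore gives

$$|\langle f(y)-f(z_0),f(z)-f(z_0)\rangle-\langle y-z_0,z-z_0\rangle|\le\tfrac{3\varepsilon}{2}(4+1+9)r_0^2 .$$

With $w=\|D\|(y-z_0)/r_0$, this reads

$$|\langle D,f(z)-f(z_0)\rangle-\langle w,z-z_0\rangle|\le21r_0^2/K.\tag{3}$$

Define

$$H_{x_0}(\phi,z)=\|D\|^2+2\langle D,\phi-\phi_0\rangle-2\langle w,z-z_0\rangle+\|\phi-\phi_0-Q(z-z_0)\|^2.$$

Its Hessian in each argument is $2I$. Compare it with the expansion of $\rho^2=\|D+(\phi-\phi_0)-(f(z)-f(z_0))\|^2$. By (2) and (3), the difference on $B(x_0,r_0)$ is at most $(42/K+5/1000)r_0^2\le r_0^2/100$. □

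### 3.2. Gluing the models

We use a sup-convolution, in the spirit of Lasry & Lions (1986), whose window shrinks near the graph.

*Proof of (1).* Set $L=0$ on the graph. Elsewhere, set

$$L(x)=\sup\Big\{H_{x_0}(x)-\tfrac12\|x-x_0\|^2\ :\ x_0\in B(x,r(x)/2)\Big\}.\tag{4}$$

Each admissible $x_0$ has $r(x)/2\le r(x_0)\le3r(x)/2$. So Lemma 1 applies and yields

$$H_{x_0}(x)-\tfrac12\|x-x_0\|^2\le\rho(x)^2+\tfrac1{32}r(x)^2-\tfrac12\|x-x_0\|^2.\tag{5}$$

The choice $x_0=x$ has value $\rho(x)^2$. Hence $\rho^2\le L\le(1+K^2\varepsilon^2/32)\rho^2$, which is (1).

It remains to prove strong convexity. By (5), points $x_0$ outside $B(x,r(x)/4)$ do not affect the supremum. Fix $\bar x$ off the graph. Whenever $\|x-\bar x\|\le r(\bar x)/20$,

$$B(x,r(x)/4)\subset B(\bar x,r(\bar x)/3)\subset B(x,r(x)/2).$$

Near $\bar x$, the supremum in (4) can thus be taken over the *fixed* set $B(\bar x,r(\bar x)/3)$. All functions in this family are $1$-strongly convex in each argument, so $L$ has that property near $\bar x$.

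Finally, take a line on which one argument is constant, parametrized by arc length $\tau$. Since $f$ is injective, the line meets the graph at most once. The function $L-\tau^2/2$ is locally convex away from that point, and it is differentiable at that point by (1). It is therefore convex on the whole line. □

## 4. A Transfer with No Biconvex Loss

We use the bimartingale viewpoint of Aumann & Hart (1986). Starting from any pair $(\phi,z)$, move $z$ by $\pm p$ and then move $\phi$ by $\pm ip$, where $p$ is a vector in a complex space. Both signs can be chosen so that a biconvex $L$ does not decrease. We will design the steps so that *every* sequence of signs leads to the graph.

The transfer must then turn a step $sp$ of $z$ into the step $itp$ of $\phi$, although the signs $s$ and $t$ are unrelated. We let the later steps of $z$ record the product $st$. The transfer reads this record and rotates the earlier step by $st\,\pi/2$. To keep the distortion small, the angle grows only logarithmically with the mass of the later steps. Slow logarithmic rotations are a known device (John, 1961; Matoušková, 2002) and are related to the map of Kalton & Peck (1979). Here they are coupled along a tree.

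**Notation.** Fix a sufficiently large integer $q$ and put

$$k=q^2,\qquad \Lambda=\log q,\qquad r=\frac1{10q},\qquad R=2q^2.$$

Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $0\le\psi'\le2$. Complex spaces carry the real inner product. A vector field $U$ has **strain at most $\delta$** if $|\langle DU(y)\xi,\xi\rangle|\le\delta\|\xi\|^2$ for all $y,\xi$. If a smooth, compactly supported, possibly time-dependent field has strain at most $\delta$, then its flow up to time $1$ has distortion at most $\delta$. This follows by differentiating the squared distance between two trajectories.

### 4.1. Rotations controlled by a tree

A *letter* is a pair $(s,t)\in\{\pm1\}^2$, and its *sign* is $st$. Let $\Omega$ be the set of words of length $k$. Consider the forest $V$ whose nodes are the pairs $(\omega,\eta)$, where $\omega\in\Omega$ and $\eta$ is a word of length less than $k$. Children are obtained by appending a letter to $\eta$. We have $|V|\le16^k$.

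For $v\in V$ and $\sigma=\pm1$, let $T_{v\sigma}$ consist of $v$ and the full subtrees of those children of $v$ whose new letter has sign $\sigma$. For fixed $\sigma$, any two of these sets are nested or disjoint.

Given $w\in\mathbb C^V$, define masses and an active set by

$$\mu_v=|w_v|^2\,\psi(2q|w_v|-1)^2,\qquad I(w)=\{v:\mu_v>0\},$$

and write $\mu(T)=\sum_{v\in T}\mu_v$. Active coordinates have $|w_v|>1/(2q)$, and $\mu_v=|w_v|^2$ when $|w_v|\ge1/q$. Put $\theta_v(w)=0$ if $|w_v|\le1/q$, and otherwise

$$\theta_v(w)=\frac\pi2\,\psi\Big(\frac{\log(q|w_v|)}{\Lambda}\Big)\sum_{\sigma=\pm1}\sigma\,\psi\Big(\frac1\Lambda\log\frac{\mu(T_{v\sigma})}{\mu_v}\Big).\tag{6}$$

These angles are smooth in $w$, are bounded by $\pi/2$ in absolute value, and depend only on the moduli of the coordinates. Define a vector field $u$ on $\mathbb C^V$ by $u(w)_v=i\theta_v(w)w_v$.

**Lemma 2.** *Let $I=I(w)$, and let $\xi_I$ denote the restriction of $\xi\in\mathbb C^V$ to $I$. Then $u(w)$ and $Du(w)\xi$ are supported on $I$, and*

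$$\|Du(w)\xi\|\le C\|\xi_I\|,\qquad|\langle Du(w)\xi,\xi\rangle|\le\frac C\Lambda\|\xi_I\|^2.$$

*Proof.* A dot denotes the derivative in the direction $\xi$. We have

$$(Du(w)\xi)_v=i\theta_v\xi_v+i\dot\theta_vw_v,$$

and both terms vanish unless $|w_v|>1/q$. The first term is orthogonal to $\xi_v$ and has modulus at most $\frac\pi2|\xi_v|$. It therefore suffices to prove

$$\sum_v|w_v|^2\dot\theta_v^2\le C\Lambda^{-2}\|\xi_I\|^2.\tag{7}$$

Outside $I$ we have $\dot\mu_v=0$. On $I$, put $\ell_v=\dot\mu_v/\mu_v$. The function $x\mapsto x\psi(2qx-1)$ is $5$-Lipschitz, so $\mu_v\ell_v^2\le100|\xi_v|^2$.

Let $\bar\ell_{v\sigma}$ be the $\mu$-weighted average of $\ell$ over $T_{v\sigma}$. When $|w_v|>1/q$, the two logarithms in (6) have derivatives $\ell_v/2$ and $\bar\ell_{v\sigma}-\ell_v$. Hence

$$|\dot\theta_v|\le\frac C\Lambda\big(|\ell_v|+|\bar\ell_{v,+1}|+|\bar\ell_{v,-1}|\big).$$

Fix $\sigma$. Starting from the trivial partition of $V$, split off the sets $T_{v\sigma}$ in order of decreasing size. Since they are nested or disjoint, each is an atom at some stage of the resulting filtration. As $v\in T_{v\sigma}$, the number $|\bar\ell_{v\sigma}|$ is at most the martingale maximal function of $\ell$ at $v$. Doob's $L^2$ inequality gives

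$$\sum_{v\in I}\mu_v\bar\ell_{v\sigma}^{\,2}\le4\sum_{v\in I}\mu_v\ell_v^2\le400\|\xi_I\|^2 .$$

This proves (7). □

### 4.2. Compression to polynomial dimension

The field $u$ lives in dimension exponential in $k$. Since its derivative involves only the active coordinates, we can move it to dimension polynomial in $k$.

Let $d=12q^{16}$. There are unit vectors $p_v\in\mathbb R^d$, $v\in V$, whose pairwise inner products are at most $q^{-7}$ in absolute value. Indeed, by Hoeffding's inequality, independent uniform vectors in $\{\pm d^{-1/2}\}^d$ fail with probability at most $256^ke^{-6k}<1$. Define $P:\mathbb C^V\to\mathbb C^d$ by $Pw=\sum_vw_vp_v$. If $w$ has at most $j$ nonzero coordinates, then

$$\big|\|Pw\|^2-\|w\|^2\big|\le jq^{-7}\|w\|^2.\tag{8}$$

Let $\omega\in\Omega$ and $\omega'=((s_j,t_j))_{j=1}^k\in\Omega$. Let $v_j$ be the node formed by $\omega$ and the first $j-1$ letters of $\omega'$, and set

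$$z(\omega,\omega')=\sum_{j=1}^ks_jp_{v_j},\qquad\phi(\omega,\omega')=i\sum_{j=1}^kt_jp_{v_j}.\tag{9}$$

Write $\mathcal Z$ for the set of points $z(\omega,\omega')$. By (8), all vectors in (9) have norm in $[0.9q,1.1q]$, and distinct points of $\mathcal Z$ are at least $0.9$ apart. Paths in different trees are disjoint, so

$$\|z(\omega,\omega')-z(\tilde\omega,\tilde\omega')\|\ge q\qquad\text{whenever }\omega\ne\tilde\omega.\tag{10}$$

**Lemma 3.** *There is a smooth diffeomorphism $g$ of $\mathbb C^d$ with distortion at most $C/\Lambda$ such that:*

1. *$g(y)=y$ if $\|y\|\le r$ or $\|y\|\ge R$;*
2. *$g(z+\xi)=g(z)+\xi$ for $z\in\mathcal Z$ and $\|\xi\|\le r$;*
3. *$\|g(z(\omega,\omega'))-\phi(\omega,\omega')\|\le3\sqrt q$ for all $\omega,\omega'\in\Omega$.*

*Proof.* **The field.** By (8), the restriction of $P$ to any set of at most $q^7$ coordinates has squared operator norm at most $2$. If $\|y\|\le R$, then $|I(P^*y)|<q^7$. Otherwise $q^7$ active coordinates would give $q^7/(2q)^2\le2R^2$, which is false for $q>32$.

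Lemma 2 now shows that on $B(0,R)$ the field $U_0(y)=Pu(P^*y)$ is $C$-Lipschitz and has strain at most $C/\Lambda$. It vanishes on $B(0,1/q)$. Put

$$U_1(y)=\Big[1-\psi\Big(\frac1\Lambda\log\frac{\|y\|}{2q}\Big)\Big]U_0(y).$$

This field equals $U_0$ on $B(0,2q)$ and vanishes outside $B(0,R)$. The cutoff has gradient at most $2/(\Lambda\|y\|)$, while $\|U_0(y)\|\le C\|y\|$ on $B(0,R)$. So $U_1$ is globally $C$-Lipschitz with strain at most $C/\Lambda$. Denote its flow by $G_\tau$.

**The trajectories.** Fix $\omega,\omega'$ and abbreviate the vectors in (9) by $z,\phi$. Let $w(0)$ have entries $s_j$ at the nodes $v_j$ and zeros elsewhere. By (6), its angle at $v_j$ is

$$\theta_j=\frac\pi2\,s_jt_j\,\psi\Big(\frac{\log(1+k-j)}\Lambda\Big).$$

The curve with $w(\tau)_{v_j}=s_je^{i\tau\theta_j}$ and zeros elsewhere has constant moduli, so it is a trajectory of $u$. We have $w(1)_{v_j}=it_j$ for all $j\le k+1-q$. Thus $y(\tau)=Pw(\tau)$ starts at $z$, stays in $B(0,2q)$, and satisfies $\|y(1)-\phi\|\le2.2\sqrt q$.

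Every coordinate of $P^*y(\tau)-w(\tau)$ has modulus at most $kq^{-7}=q^{-5}$. On the segment from $w(\tau)$ to $P^*y(\tau)$, only $v_1,\dots,v_k$ can therefore be active. Lemma 2 and (8) give

$$\Big\|\frac{dy}{d\tau}-U_1(y(\tau))\Big\|\le C\sqrt k\,q^{-5}=Cq^{-4}.$$

By Grönwall's inequality, $\|G_1(z)-y(1)\|\le Cq^{-4}$. Hence $\|G_1(z)-\phi\|\le3\sqrt q$.

**Local translations.** At each time $\tau\in[0,1]$, the points $G_\tau(z)$, $z\in\mathcal Z$, are at least $1/2$ apart and have norms in $[q/2,2q]$. In the ball of radius $1/5$ about each such point $x$, replace $U_1(y)$ by

$$U_1(x)+\psi\Big(\frac1\Lambda\log\frac{\|y-x\|}r\Big)\big(U_1(y)-U_1(x)\big).$$

This agrees with $U_1(y)$ when $\|y-x\|\ge1/10$, so the new time-dependent field is smooth. The cutoff estimate used above shows that its strain is at most $C/\Lambda$. On $B(x,r)$ it equals the velocity of $x$, so that ball moves by translation. Its time-one map $g$ has all three properties. □

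### 4.3. Removing the error

The error $3\sqrt q$ in Lemma 3 is much smaller than the separation $q$ in (10). We exploit this by running infinitely many rounds of the walk, halving the step size after each one. Every round uses the tree labeled by the word of the preceding round. The accumulated error will then be a function of the endpoint with a small Lipschitz constant.

**Nested copies.** Let $M$ be the least integer with $\gamma:=2^{-M}\le r/(2R)$, so that $2\le M=O(\log q)$. Define $g_0=\mathrm{id}$ and

$$g_{N+1}(y)=\begin{cases}g(z)+\gamma\,g_N\big((y-z)/\gamma\big)&\text{if }y\in B(z,r),\ z\in\mathcal Z,\\ g(y)&\text{otherwise.}\end{cases}$$

By induction and Lemma 3, the two formulas agree for $\gamma R\le\|y-z\|\le r$, and each $g_N$ is a smooth diffeomorphism with property 1. Every Jacobian of $g_N$ is a Jacobian of $g$ at some point. The distortion is therefore at most $C/\Lambda$, *uniformly in $N$*.

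We also have $\sup\|g_{N+1}-g_N\|\le2R\gamma^N$. So the maps converge uniformly to a map $g_\infty$ with

$$\sup\|g_N-g_\infty\|\le4R\gamma^N.\tag{11}$$

The limit obeys the same distance bounds, and it is surjective because its image is closed and dense. Passing to the limit in the recursion and iterating gives

$$g_\infty\Big(\sum_{j\ge0}\gamma^jz_j\Big)=\sum_{j\ge0}\gamma^jg(z_j)\qquad\text{for all }z_0,z_1,\ldots\in\mathcal Z.\tag{12}$$

**The infinite walk.** Given a large $h$, take $q=\lfloor h^{1/17}\rfloor$. Then $2dM\le h$ and $\Lambda\ge(\log h)/18$. Split $\mathbb R^h$ into $M$ orthogonal copies of $\mathbb C^d$, numbered $0,\dots,M-1$, and some remaining coordinates. Let $\iota_n$ be the inclusion of block $n\bmod M$.

Fix $\omega_{-1}\in\Omega$. For a sequence $\boldsymbol\omega=(\omega_0,\omega_1,\dots)$ in $\Omega$, put $z_n=z(\omega_{n-1},\omega_n)$ and $\phi_n=\phi(\omega_{n-1},\omega_n)$, and define

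$$Z=\sum_{n\ge0}2^{-n}\iota_nz_n,\qquad\Phi=\sum_{n\ge0}2^{-n}\iota_n\phi_n,\qquad\Delta=\sum_{n\ge0}2^{-n}\iota_n\big(\phi_n-g(z_n)\big).$$

These functions of $\boldsymbol\omega$ satisfy $\|Z\|,\|\Phi\|\le2.2q$ and $\|\Delta\|\le6\sqrt q$. Block $\beta$ of $Z$ equals $2^{-\beta}\sum_j\gamma^jz_{\beta+jM}$, and the sum here has norm in $[0.8q,1.2q]$. In particular, $\|Z\|\ge0.8q$.

**Lemma 4.** *The map $Z$ is injective, and*

$$\|\Delta(\boldsymbol\omega)-\Delta(\tilde{\boldsymbol\omega})\|\le\frac{48}{\sqrt q}\,\|Z(\boldsymbol\omega)-Z(\tilde{\boldsymbol\omega})\|.$$

*Proof.* Suppose the sequences first differ at index $n$. All terms of index less than $n$ agree, so the left side is at most $12\sqrt q\,2^{-n}$. In block $(n+1)\bmod M$, the first terms of $Z$ that can differ have index $n+1$, since $M\ge2$. They come from different trees. By (10),

$$\|Z(\boldsymbol\omega)-Z(\tilde{\boldsymbol\omega})\|\ge2^{-n-1}\Big(q-2.2q\frac\gamma{1-\gamma}\Big)\ge2^{-n}q/4.\qquad\square$$

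### 4.4. Reaching the graph from a dense set

We now place copies of the walk at growing scales $S_m=\gamma^{-m}$, $m\ge1$. Choose starting pairs $(a_m,b_m)\in\mathbb R^h\times\mathbb R^h$ with $\|a_m\|,\|b_m\|\le S_m$ such that every rational pair occurs infinitely often.

**Lemma 5.** *There is a transfer $f$ with distortion at most $C/\log h$ such that*

$$\|f(b_m+S_mZ(\boldsymbol\omega))-a_m-S_m\Phi(\boldsymbol\omega)\|\le\delta_m\qquad\text{for all }m,\boldsymbol\omega,\tag{13}$$

*with every $\delta_m=0$. For any prescribed positive numbers $\delta_m$, the same conclusion holds with a $C^\infty$ diffeomorphism $f$.*

*Proof.* Choose depths $N_m\in\mathbb N\cup\{\infty\}$. On $\mathbb C^d$, define

$$\hat g(y)=S_m\,g_{N_m}(y/S_m)\quad\text{if }S_mr\le\|y\|\le S_mR,$$

and $\hat g(y)=y$ off these shells. The shells are disjoint, and each is mapped onto itself. Both $\hat g$ and its inverse locally coincide with a single rescaled map or its inverse. Hence $\hat g$ has distortion at most $C/\Lambda$.

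Let $F$ act on block $\beta$ by $y\mapsto2^{-\beta}\hat g(2^\beta y)$, and as the identity on the remaining coordinates. It has the same distortion bound. By (11), (12) and the formula for the blocks of $Z$,

$$\|F(S_mZ)-S_m(\Phi-\Delta)\|\le8RS_m\gamma^{N_m},\tag{14}$$

where $\gamma^\infty=0$.

Next, prescribe two corrections by

$$E_m(S_mZ(\boldsymbol\omega))=a_m+S_m\Delta(\boldsymbol\omega),\qquad\tilde E_m(S_mZ(\boldsymbol\omega))=b_m,$$

and set both to zero outside the shell $\{S_mq/2<\|y\|<3S_mq\}$ of $\mathbb R^h$. The prescribed values have norm at most $7S_m\sqrt q$. The points $S_mZ$ are at least $0.3S_mq$ from the complement of the shell. Together with Lemma 4, this shows that both partial maps are $48/\sqrt q$-Lipschitz. By Kirszbraun's theorem, a Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant. Extend $E_m$ and $\tilde E_m$ in this way.

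These shells have disjoint closures and form a locally finite family. So $E=\sum_mE_m$ and $\tilde E=\sum_m\tilde E_m$ are also $48/\sqrt q$-Lipschitz. Define

$$f=(F+E)\circ(\mathrm{id}+\tilde E)^{-1}.$$

Both $F+E$ and $\mathrm{id}+\tilde E$ are bijections by the contraction principle. The distortion of $f$ is at most $C/\Lambda+C/\sqrt q$, which is at most $C/\log h$. If every $N_m=\infty$, then (14) gives (13) with $\delta_m=0$.

For the smooth version, take each $N_m$ finite and so large that the bound in (14) is at most $\delta_m/4$. Mollify $E_m$ and $\tilde E_m$ at a scale so small that each changes by at most $\delta_m/4$ and supports with different $m$ remain disjoint. Mollification does not increase Lipschitz constants. The resulting $f$ is a smooth diffeomorphism and is $2$-Lipschitz. The error in (13) is at most $\delta_m/4+\delta_m/4+2\delta_m/4=\delta_m$. □

*Proof of Theorem 2.* A finite biconvex function on $\mathbb R^h\times\mathbb R^h$ is continuous (Rockafellar, 1970, Theorem 10.7). So in both parts $L$ is continuous and quasiconvex in each argument.

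Concatenate the words of $\boldsymbol\omega$ into one sequence of letters $(s_j,t_j)_{j\ge1}$. By construction,

$$Z=\sum_js_j\xi_j,\qquad\Phi=\sum_jt_j\,i\xi_j,$$

where the series converge absolutely and $\xi_j$ depends only on the letters before the $j$th. Start at $(a_m,b_m)$. At step $j$, choose $s_j$ so that adding $S_ms_j\xi_j$ to the second argument does not decrease $L$. Then choose $t_j$ so that adding $S_mt_j\,i\xi_j$ to the first argument does not decrease $L$. Quasiconvexity makes both choices possible. By continuity, the resulting sequence $\boldsymbol\omega$ satisfies

$$L(a_m,b_m)\le L(\phi,z),\qquad\text{where }\phi=a_m+S_m\Phi(\boldsymbol\omega),\quad z=b_m+S_mZ(\boldsymbol\omega).\tag{15}$$

For (a), use Lemma 5 with $\delta_m=0$. Then $(\phi,z)$ lies on the graph, so $L(a_m,b_m)=0$. These pairs are dense, and hence $L\equiv0$.

For (b), use the smooth version with $\delta_m=1/(m\,\Gamma(5qS_m))$. By (13) we can write $\phi=(1-\delta_m)f(z)+\delta_m\hat\phi$ with $\|\hat\phi-\phi\|\le1$. Then $\|(\hat\phi,z)\|\le5qS_m$. Let $A=\sup_xL(x)/\Gamma(\|x\|)$. Convexity and (15) give

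$$L(a_m,b_m)\le\delta_mL(\hat\phi,z)\le A/m.$$

Each rational pair occurs for arbitrarily large $m$. So $L$ vanishes at all rational pairs, and therefore everywhere. □

## 5. Conclusions and Future Work

For invertible transfers, the distortion at which finite biconvex losses can cease to exist has order exactly $1/\log h$. In large dimension, a constant-factor change in distortion separates losses that nearly equal the squared residual from the collapse of every candidate to zero.

Several questions remain. We have not optimized the constants, and we do not know whether $\varepsilon^*(h)\log h$ converges. Theorem 1 is an existence result, and it would be useful to evaluate such a loss efficiently for a given network. We also do not know whether the growth bound in Theorem 2(b) can be removed while keeping the transfer smooth.

## References

Askari, A., Negiar, G., Sambharya, R., and El Ghaoui, L. Lifted neural networks. arXiv:1805.01532, 2018.

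Auer, P., Herbster, M., and Warmuth, M. K. Exponentially many local minima for single neurons. Technical Report UCSC-CRL-96-1, 1996.

Aumann, R. J. and Hart, S. Bi-convexity and bi-martingales. *Israel Journal of Mathematics*, 54:159–180, 1986.

Behrmann, J., Grathwohl, W., Chen, R. T. Q., Duvenaud, D., and Jacobsen, J.-H. Invertible residual networks. In *ICML*, 2019.

Buliga, M., de Saxcé, G., and Vallée, C. Existence and construction of bipotentials for graphs of multivalued laws. *Journal of Convex Analysis*, 15, 2008. arXiv:math/0608424.

Carreira-Perpiñán, M. Á. and Wang, W. Distributed optimization of deeply nested systems. In *AISTATS*, 2014.

Fitzpatrick, S. Representing monotone operators by convex functions. *Proc. Centre for Mathematical Analysis, Australian National University*, 20:59–65, 1988.

Ganapathiraman, V., Shi, Z., Zhang, X., and Yu, Y. Inductive two-layer modeling with parametric Bregman transfer. In *ICML*, 2018.

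Gu, F., Askari, A., and El Ghaoui, L. Fenchel lifted networks: A Lagrange relaxation of neural network training. In *AISTATS*, 2020.

John, F. Rotation and strain. *Communications on Pure and Applied Mathematics*, 14:391–413, 1961.

Kalton, N. J. A remark on quasi-isometries. *Proceedings of the AMS*, 131:1225–1231, 2003.

Kalton, N. J. and Peck, N. T. Twisted sums of sequence spaces and the three space problem. *Transactions of the AMS*, 255:1–30, 1979.

Lasry, J.-M. and Lions, P.-L. A remark on regularization in Hilbert spaces. *Israel Journal of Mathematics*, 55:257–266, 1986.

Matoušková, E. Almost isometries of balls. *Journal of Functional Analysis*, 190:507–525, 2002.

Rakotomandimby, S., Chancelier, J.-P., De Lara, M., and Blondel, M. Learning with Fitzpatrick losses. arXiv:2405.14574, 2024.

Rockafellar, R. T. *Convex Analysis*. Princeton University Press, 1970.

Tartar, L. Some remarks on separately convex functions. In *Microstructure and Phase Transition*, pp. 191–204. Springer, 1993.

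Wang, R., Dvijotham, K., and Manchester, I. R. Monotone, bi-Lipschitz, and Polyak-Łojasiewicz networks. arXiv:2402.01344, 2024.

## A. Proofs

**Optimality in Theorem 1.** Let $\eta=\varepsilon/2\le1/2$, and apply a leaky rectifier to the first coordinate: $f(z)=z+\eta|z_1|e_1$. Its distortion is at most $\varepsilon$. Suppose $L$ is biconvex and $\rho^2\le L\le\kappa\rho^2$. Then

$$1\le L(e_1,0)\le\tfrac12\big(L(e_1,\eta e_1)+L(e_1,-\eta e_1)\big)\le\kappa(1-\eta^2+\eta^4).$$

Hence $\kappa\ge1+3\eta^2/4\ge1+\varepsilon^2/8$. □

**Proof of Corollary 1.** Theorem 1 gives the lower bound, and Theorem 2 gives the upper bound for $h\ge h_0$. For $2\le h<h_0$ it suffices to bound $\varepsilon^*(h)$ by an absolute constant. We use the classical four-point configuration

$$(2,1),\quad(-1,2),\quad(-2,-1),\quad(1,-2).$$

Any permutation of finitely many points of the plane is realized by a diffeomorphism that is the identity outside a compact set. Fix one with $f(ye_1)=xe_1$ for each listed pair $(x,y)$. Extend it by the identity in the other coordinates. Its distortion is finite and independent of $h$.

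Suppose $L$ is a biconvex loss for $f$, and let $A$ be the largest of the four values $L(\pm e_1,\pm e_1)$. The identity $(1,1)=\frac23(2,1)+\frac13(-1,1)$ and its rotations by right angles give $A\le A/3$. So $L(e_1,e_1)=0$. Since $f(e_1)=2e_1$, this contradicts unique recovery. □

**Proof of Proposition 1.** Away from the origin, the Jacobians of $f$ and $f^{-1}$ are rotations composed with shears of size $\varepsilon$. Their norms are at most $1+\varepsilon\le e^\varepsilon$, which gives the distortion bound.

Suppose $L$ is a biconvex loss for $f$ and $L(\phi,z)+\langle\phi,Az\rangle$ is jointly convex for some real matrix $A$. Convexity at the midpoint of $(0,0)$ and $(f(z),z)$ yields

$$0\le L\big(f(z)/2,z/2\big)\le\tfrac14\langle f(z),Az\rangle.$$

As $z$ moves along a ray, the direction of $f(z)$ takes every value. Thus $Az=0$ on every ray, and $A=0$. Then $L$ is jointly convex, so its zero set, the graph of $f$, is convex. This forces $f$ to be affine, a contradiction. □
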